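# Randomness from two causally independent processes of any constant entropy rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two causally independent channels act on an arbitrarily entangled finite-dimensional state and output $n$-bit strings $X$ and $Y$. Sandfuchs, Ferradini and Renner showed that uniform randomness can be extracted if the two min-entropies add up to more than $n$, and asked how little entropy is enough. We show that any constant entropy rate suffices. For all constants $\delta,\varepsilon>0$ and all sufficiently large $n$, we construct a polynomial-time two-process extractor with error $\varepsilon$ for min-entropies $k\ge\delta n$ and $\delta n$. It is strong in $Y$ and outputs $\lfloor k-\delta n\rfloor$ bits. In particular, two-process extractors exist with entropy $o(n)$ and error $o(1)$, although we obtain no rate for either. As an application, the extraction step of randomness amplification with quantum Santha–Vazirani sources works, at any constant error, for every bias below $1/2$.

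## 1 Introduction

Suppose that two laboratories each run a noisy random number generator, and that no signal passes between them during the run. Their devices may nevertheless be entangled with each other and with an adversary. All we know is that each output is somewhat unpredictable, even for someone who holds the input of the other device. Is there a fixed function that turns the two outputs $X$ and $Y$ into uniform bits?

Sandfuchs, Ferradini and Renner [SFR] call such a function a *two-process extractor*. They prove that the inner product and its multi-bit version qualify if the min-entropies of the two $n$-bit strings satisfy $k_1+k_2>n$ (see also [ABJO]). For independent strings, polylogarithmic entropy suffices [CG, CZ], and this remains true under conditional independence [AFPS]. The first open question of [SFR] asks for the minimal entropy in their model. They point out that a sublinear requirement would allow randomness amplification at arbitrary bias.

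We show that no linear amount of entropy is necessary. For every constant error, Theorem 3.2 gives an extractor for every constant entropy rate, with nearly optimal output length.

Let us describe the difficulty informally. A classical strategy is to compute many bits $z_i=\pm1$, each requiring little communication between the sources. One shows that most of them are locally independent and outputs the sign of $\xi=m^{-1/2}\sum_{i\le m}z_i$. Entanglement defeats this. The state with amplitudes proportional to $1+\xi(x,y)$ has small Schmidt rank, hence almost full entropy, and it biases the sign of $\xi$. More generally, the adversary can spend entropy to multiply the amplitudes by a polynomial in $\xi$ of some degree $q$. The entropy that is left certifies only $t\ll q$ further degrees.

Our proof has two parts. First, we choose the bits $z_i$ so that *every* source looks like this attack. The sums $\xi$ then behave as positions of harmonic oscillators that carry at most $q$ quanta and can absorb $t$ more.

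Second, we increase the ratio $t/q$. The function $e^{i\omega\xi}$ creates about $\omega^2$ quanta, so the adversary can afford about $q/\omega^2$ such excitations. However, its expectation is the overlap of $e^{-i\omega\xi/2}v$ and $e^{i\omega\xi/2}v$, which involves only $\omega^2/4$ quanta on each side. Sums of many such functions therefore form new oscillators with a better ratio. After finitely many steps we have $t\gg q$, and a rapidly oscillating function of the position is unbiased.

The paper is organized as follows. Section 2 fixes notation and Section 3 states the main result. Section 4 generates seeds of which all but a bounded number are good. Sections 5 and 6 contain the two parts just described. Sections 7 and 8 extract first a few bits and then almost all of the entropy. Section 9 discusses prior work, Section 10 gives the application, and Section 11 lists open problems.

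## 2 Preliminaries and notation

We write a bipartite vector as a matrix $\psi$, with Alice acting on the left and Bob on the right. The Hilbert–Schmidt, operator and trace norms are $\|\psi\|$, $\|\psi\|_\infty$ and $\|\psi\|_1$. Alice and Bob obtain $X,Y\in\{0,1\}^n$ from projective measurements $\{P_x\}$ and $\{Q_y\}$. A function $F(x,y)$ acts by
$$F\psi=\sum_{x,y}F(x,y)\,P_x\psi Q_y .$$
Logarithms are to base $2$. All statements are for $n$ sufficiently large in terms of the constants in them, and no estimate depends on the dimensions of $\psi$.

For a function $U$ of $X$ with projectors $P_u$, put
$$g_U(\psi)=\min\{\operatorname{tr}\sigma:\ \psi^*P_u\psi\le\sigma\text{ for all }u\}.$$
Thus $-\log g_U$ is the min-entropy of $U$ given Bob's system. For a function $V$ of $Y$ we use $\psi Q_v\psi^*$ instead. We write $g=\max(g_X,g_Y)$.

In the analysis, the parties will *announce* values. A sequence of announcements partitions the pairs $(x,y)$ into rectangles $R$, and $\psi$ into blocks $\psi_R$. A *variable of Alice* is then a function that depends only on $x$ within each rectangle, and likewise for Bob. We set $g_U(\psi)=\sum_Rg_U(\psi_R)$. Local operators may depend on $R$.

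**Definition 2.1.** A variable $U$ is *$(h,\varepsilon)$-hidden* in $\psi$ if some $\psi'$ satisfies $\|\psi-\psi'\|\le\varepsilon$ and $g_U(\psi')\le2^{-h}$.

We use the following rules without comment. The first three are immediate from the definition. The fourth follows from the first and Cauchy–Schwarz.

1. $\sqrt{g_U}$ is a norm. It does not increase under contractions of the other party, or under contractions of the holder of $U$ that commute with $U$.
2. An announcement by the other party does not increase $g_U$.
3. An announcement of $\ell$ bits by the holder multiplies $g_U$ by at most $2^\ell$. The same bound holds for removing $\ell$ bits from $U$, whether or not these bits are also announced.
4. Undoing an announcement of $\ell$ bits multiplies $g_U$ by at most $2^\ell$, provided that $U$ remains a variable.

A strong quantum-proof extractor for entropy $k$ and error $\varepsilon$ is a seeded function with the following property. If $H_{\min}(X|E)\ge k$ and the seed is uniform and independent of $XE$, then the output is $\varepsilon$-close to uniform given $E$ and the seed.

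**Lemma 2.2** (Trevisan's extractor [DPVR, Corollaries 5.4 and 5.6]). There are strong quantum-proof extractors on $n$-bit inputs with

(a) output length $\ell\le n$, error $\varepsilon$, entropy $\ell+O(\log(n/\varepsilon))$ and seed length $O(\log^2(n/\varepsilon)\log n)$;

(b) output length $\lceil\sqrt n\,\rceil$, error $1/n$, entropy $n^{0.9}$ and seed length $O(\log n)$.

With the Reed–Solomon–Hadamard code as the underlying one-bit extractor, the running time is polynomial in $n$ and $\log(1/\varepsilon)$. For a seed of length $s$ with $n^{0.1}\le s\le n$, let $\mathrm{Tre}$ be the extractor in (a) with error $2^{-s^{0.45}}$. Its output length will be specified at each use.

Finally, limits are taken along an arbitrary free ultrafilter. Bounded sequences of vectors then have limits in the ultraproduct Hilbert space. Lemma A.2 records the facts about observables that we need there.

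## 3 Two-process extractors

We recall the model. All systems are finite-dimensional, and states and instruments may be sub-normalized.

**Definition 3.1** ([SFR, Definition 3.2]). A function $\mathrm{Ext}$ is a *$(k_1,k_2,\varepsilon)$ two-process extractor, strong in $Y$*, if the following holds. Let $\rho_{AB}$ be pure and let $\mathcal M_{XC|A}$ and $\mathcal N_{YE|B}$ be instruments with
$$H_{\min}(X|CB)_{\mathcal M[\rho]}\ge k_1,\qquad H_{\min}(Y|A)_{\mathcal N[\rho]}\ge k_2 .$$
Then, in the state $(\mathcal M\otimes\mathcal N)[\rho]$, the string $Z=\mathrm{Ext}(X,Y)$ is within trace distance $\varepsilon$ of being uniform and independent of $YCE$.

**Theorem 3.2.** For all $\delta,\varepsilon\in(0,1)$ there is an $n_0$ such that, for $n\ge n_0$ and $\delta n\le k\le n$, there is a $(k,\delta n,\varepsilon)$ two-process extractor
$$\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^{\lfloor k-\delta n\rfloor},$$
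strong in $Y$. For fixed $\delta$ and $\varepsilon$ it is computable in time polynomial in $n$.

Letting $\delta$ and $\varepsilon$ tend to zero slowly and taking $k=\sqrt\delta\,n$ gives the following.

**Corollary 3.3.** There are $k(n)=o(n)$ and $\varepsilon(n)=o(1)$ for which strong $(k,k,\varepsilon)$ two-process extractors with output length $(1-o(1))k$ exist.

**Remark 3.4** (Matrix form). Dilate both instruments. Let Alice keep $X$ and the environment of $\mathcal M$, and give everything else, including $C$, to Bob. By data processing, the resulting matrix satisfies $\|\psi\|\le1$, $g_X(\psi)\le2^{-k_1}$ and $g_Y(\psi)\le2^{-k_2}$. It therefore suffices to bound
$$\mathrm{adv}(Z)=\sum_z\big\langle\psi,\ \mathbf 1[Z=z]\,\psi(\Lambda_z-\bar\Lambda)\big\rangle \tag{1}$$
for all operators $0\le\Lambda_z\le1$ of Bob that commute with the $Q_y$. Here $\bar\Lambda$ is the average of the $\Lambda_z$.

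## 4 Generating seeds

We first show that a hidden seed can be used even if it is entangled with the source.

**Lemma 4.1.** Let $\|\psi\|\le1$. Let $W$ be a variable of one party, of at most $n$ bits, with $g_W(\psi)\le2^{-\ell-\sqrt n}$. Let $S$ be an $s$-bit variable of the other party, $n^{0.1}\le s\le n$, that is $(s-s^{0.42},\varepsilon)$-hidden. After $S$ is announced, the $\ell$-bit string $\mathrm{Tre}(W,S)$ is $(\ell,\varepsilon+2n^{-2})$-hidden.

*Proof.* Say that Bob holds $S$, with projectors $Q_v$. Lemma A.1(b) gives $0\le G\le1$ with
$$\|\psi-\psi G\|\le\varepsilon+n^{-2},\qquad \|GQ_v\|_\infty^2\le n^42^{s^{0.42}-s}.$$
On each rectangle put $\rho=\psi^*\psi$ and $\rho_{v,z}=\sum_{w:\mathrm{Tre}(w,v)=z}\psi^*P_w\psi$. After the announcement, Bob's states in $\psi G$ are $Q_vG\rho_{v,z}GQ_v$. Apply the extractor property to $\psi$, with the rectangle included in the side information. (If $\|\psi\|<1$, first add a flagged uniform component, which costs one bit.) This gives
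$$\sum_{R,v,z}\big\|Q_vG(\rho_{v,z}-2^{-\ell}\rho)GQ_v\big\|_1\le n^42^{s^{0.42}}\cdot2\cdot2^{-s^{0.45}}\le n^{-4}.$$
By Lemma A.1(a), the output is $(\ell,n^{-2})$-hidden in $\psi G$. ∎

Put $d=\lceil n^{0.1}\rceil$ and $D=\lceil\sqrt n\,\rceil$.

**Definition 4.2** (Correlation breaker). Let $W$ be a variable of Alice, $S$ a $D$-bit variable of Bob, and $a\in[d]$ an *advice* value. Set $Z_0=S$. For $1\le j\le2d$, set $Z_j=\mathrm{Tre}(W,Z_{j-1})$ if $j$ is odd and $Z_j=\mathrm{Tre}(Y,Z_{j-1})$ if $j$ is even. The message $Z_j$ has $D$ bits if $j\in\{0,a,2d\}$ and $d$ bits otherwise. The output is $\mathrm{CB}(W,Y,S,a)=Z_{2d}$.

**Lemma 4.3.** Let $\|\psi\|\le1$ and $g_W(\psi),g_Y(\psi)\le2^{-\Omega(n)}$. Consider several runs of $\mathrm{CB}$ with distinct advice values and arbitrary seeds. Suppose that the seed of the run with advice $a$ is $(D-d,\varepsilon)$-hidden. Announce all messages of all runs, except for the output of run $a$. Then this output is $(D,\varepsilon+1/n)$-hidden.

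*Proof.* Only $O(n^{0.6})$ bits are announced, so $W$ and $Y$ always have enough entropy for Lemma 4.1.

For $j<a$, suppose that all messages before round $j$ have been announced and that $Z_j$ of run $a$ is hidden. Announce it. By Lemma 4.1, $Z_{j+1}$ is hidden. Now announce the other messages of round $j$. They belong to the party that does not hold $Z_{j+1}$, so this costs nothing.

In round $a$, the message of run $a$ has $D$ bits and every other message has $d$ bits. Announcing the others lowers the entropy of $Z_a$ by at most $d^2\le D^{0.42}$.

From then on the other runs go first. For $j\ge a$, announce their messages of round $j+1$, which does not affect $Z_j$. Then announce $Z_j$ and apply Lemma 4.1. The $2d$ steps add at most $1/n$ to the error. ∎

The next lemma provides an error bound that does not grow with the number of variables.

**Lemma 4.4.** Let $\kappa>0$ and $M$ be constants. Let $W_1,\dots,W_N$, with $N\le\log^2n$, be functions of $X$ such that any $M$ of them determine $X$. If $\|\psi\|=1$ and $g_X(\psi)\le2^{-\kappa n}$, then $W_i$ is $(h,\varepsilon_i)$-hidden, where $h=\kappa n/(2M)$ and $\sum_i\varepsilon_i^2\le3M$.

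*Proof.* Let $P_{i,w}$ be the projectors of $W_i$ and $\rho_{i,w}=\psi^*P_{i,w}\psi$. By Lemma A.1(a) and the minimax theorem, we may take
$$\varepsilon_i^2=\min_\sigma\sum_w\operatorname{tr}(\rho_{i,w}-2^{-h}\sigma)_+=\max_{0\le\Lambda_{i,w}\le1}\Big(\sum_w\operatorname{tr}\Lambda_{i,w}\rho_{i,w}-2^{-h}\Big\|\sum_w\Lambda_{i,w}\Big\|_\infty\Big),$$
where $\sigma$ ranges over states. An optimal family satisfies $\sum_w\Lambda_{i,w}\le2^h$. The map $\Theta_i\chi=\sum_wP_{i,w}\chi\Lambda_{i,w}$ is a positive contraction on matrices, and $\langle\psi,\Theta_i\psi\rangle\ge\varepsilon_i^2$.

Expand $(\sum_i\Theta_i)^p\psi$ into words. At most $N^MM^p$ words have fewer than $M$ distinct letters. Any other word can be cut off, without decreasing its norm, just after its $M$-th distinct letter has been applied. Since $M$ values determine $x$, its squared norm is at most
$$2^{-\kappa n}\sum_{w_1,\dots,w_M}\big\|\sigma^{1/2}\Lambda_{i_1,w_1}\cdots\Lambda_{i_M,w_M}\big\|^2\le2^{Mh-\kappa n}$$
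for some state $\sigma$. Here the dots include repeated letters. The inequality follows by summing over $w_M,\dots,w_1$ in this order and dropping repeated factors from the right.

By Jensen's inequality, $(\sum_i\varepsilon_i^2)^p\le N^MM^p+N^p2^{-\kappa n/4}$. For $p=\lceil M\log N\rceil+1$ the right-hand side is at most $(2M)^p+1$. ∎

**Proposition 4.5.** For all constants $\kappa,\beta\in(0,1)$ there is a constant $K$ with the following property. For $i\le N\le\log^2n$ there are polynomial-time functions $W_i(X)$, of at most $\beta n$ bits, and $S_i(W_i,Y)\in\{0,1\}^D$. For every unit $\psi$ with $g(\psi)\le2^{-\kappa n}$ there are numbers $\varepsilon_i$ with $\sum_i\varepsilon_i^2\le K$, such that $S_i$ is $(D,\varepsilon_i)$-hidden after announcing $W_i$ and $O(n^{0.6})$ auxiliary bits. The choice of auxiliary bits may depend on $\psi$ and $i$.

*Proof.* Apply the extractor of Lemma 2.2(b) to $Y$ with every seed. This gives a table of at most $d^p$ rows, where $p$ is an absolute constant. By Lemma A.1(a), some row is $(D,n^{-1/2})$-hidden.

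For $j\in[p]$ let $\ell_j=\lfloor(\kappa/20)^{p-j}\beta n/2\rfloor$. Regard $X$ as a polynomial over $\mathbb F_{2^{\ell_j}}$ with $M_j=\lceil n/\ell_j\rceil$ coefficients. Let $W_{i,j}$ be its value at the $i$-th field element, and put $W_i=(W_{i,1},\dots,W_{i,p})$. By Lemma 4.4, $W_{i,j}$ is $(\kappa\ell_j/4,\varepsilon_{i,j})$-hidden with $\sum_i\varepsilon_{i,j}^2\le3M_j$.

The seed $S_i$ is computed in $p$ stages. In stage $j$, divide the rows into groups of at most $d$. Replace each group $(T_1,T_2,\dots)$ by the single row $\bigoplus_a\mathrm{CB}(W_{i,j},Y,T_a,a)$. The one row left at the end is $S_i$.

Suppose that, before stage $j$, the blocks $W_{i,1},\dots,W_{i,j-1}$ and $O(n^{0.6})$ auxiliary bits have been announced, and that one row is $(D,\varepsilon)$-hidden. These announcements have at most $\kappa\ell_j/8$ bits, so $W_{i,j}$ is still $(\Omega(n),\varepsilon_{i,j})$-hidden. Lemma A.1(b) gives a contraction $G$ of Alice with
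$$g_{W_{i,j}}(G\psi)\le2^{-\Omega(n)},\qquad\|\psi-G\psi\|\le\varepsilon_{i,j}+1/n .$$
Bob's variables remain hidden in $G\psi$. Apply Lemma 4.3 to $G\psi$ and to the group that contains the hidden row. The new row of this group is then $(D,\varepsilon+\varepsilon_{i,j}+2/n)$-hidden in $\psi$. Finally announce $W_{i,j}$. This makes all new rows variables of Bob and costs them nothing.

Hence $\varepsilon_i=\sum_j\varepsilon_{i,j}+O(n^{-1/2})$ has the required property. ∎

## 5 From sources to oscillators

The following class describes Gaussian variables that carry at most $q$ quanta and can absorb $t$ more.

**Definition 5.1.** A probability measure on $\mathbb R^L$ belongs to $\mathcal G_L(q,t)$ if it is the joint spectral measure of commuting self-adjoint operators $\xi_1,\dots,\xi_L$ in a unit vector $\psi$, and there are finite-dimensional subspaces $\mathcal V_0\supseteq\dots\supseteq\mathcal V_q$ with two properties.

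1. For $v\in\mathcal V_j$, $v'\in\mathcal V_{j'}$ and polynomials with $\deg P\le j+t$ and $\deg P'\le j'+t$, the vectors below are defined and
$$\langle P(\xi)v,P'(\xi)v'\rangle=\mathbb E[\bar PP']\,\langle v,v'\rangle, \tag{2}$$
where $\mathbb E$ is the standard Gaussian expectation.
2. The vector $\psi$ is a finite sum of vectors $P(\xi)v$ with $v\in\mathcal V_j$ and $\deg P\le j$.

Increasing $t$ makes the class smaller.

For the rest of this section, fix $\delta\in(0,1)$ and integers $L,q,t$ with $1\le t\le\delta q/200$. Put
$$c=2/q\le\delta/100,\qquad r=\lceil cn\rceil,\qquad\gamma=\delta/1000,\qquad m=\lceil\log n\rceil .$$
Take seeds $S_1,\dots,S_{Lm}$ from Proposition 4.5 with $\kappa=\delta/2$ and $\beta=\gamma c$. Define
$$S_i'=\mathrm{CB}(X,Y,S_i,i),\qquad(U_i,S_i'')=\mathrm{Tre}(X,S_i'),\qquad V_i=\mathrm{Tre}(Y,S_i''),$$
where $U_i$ and $V_i$ have $r$ bits and $S_i''$ has $d$ bits. Split $[Lm]$ into sets $\mathcal I_1,\dots,\mathcal I_L$ of size $m$ and set
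$$z_i=(-1)^{U_i\cdot V_i},\qquad\xi_a=\frac1{\sqrt m}\sum_{i\in\mathcal I_a}z_i. \tag{3}$$

The *transcript* $T_i$ consists of $W_i$, the messages of this run of $\mathrm{CB}$, and $S_i''$. It has at most $\gamma r+o(n)$ bits. Once it is announced, $U_i$ is a variable of Alice and $V_i$ is a variable of Bob. Hence $z_i$ is a sum of at most $2^{(1+\gamma)r+o(n)}$ products of a function of $x$ and a function of $y$, each bounded by $1$.

Call $\psi$ *admissible* if $\|\psi\|=O(1)$ and $g(\psi)\le2^{-0.55\delta n}$.

**Lemma 5.2.** Every admissible $\psi$ has decompositions $\psi=\psi_i^{\rm g}+\psi_i^{\rm b}$ into a good and a bad part, such that the following hold.

(i) $\sum_i\|\psi_i^{\rm b}\|^2=O(1)$.

(ii) The norms $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\sqrt g$ of both parts are at most $2^{\gamma r+o(n)}$ times those of $\psi$.

(iii) For admissible $\phi,\psi$ and $i'\ne i$, both $\langle\phi_i^{\rm g},z_i\psi_i^{\rm g}\rangle$ and $\langle\phi_i^{\rm g},z_iz_{i'}\psi_i^{\rm g}\rangle$ are $O(1/n)$.

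(iv) $z_i\psi_i^{\rm g}$ is within distance $O(1/n)$ of a matrix of operator norm at most $2^{-r/2+2\gamma r+o(n)}\|\psi\|_\infty$.

*Proof.* If $\|\psi\|\le1/n$, take $\psi_i^{\rm g}=0$. Otherwise normalize $\psi$ and make the announcements of Proposition 4.5 for $S_i$.

Let $G_1$ be the operator of Lemma A.1(b) for $S_i$, with $\eta=1/n$. Let $G_2$ be the one for $Y$, taken after additionally announcing $S_i$, so that $G_2$ commutes with $S_i$. Put $\psi_i^{\rm g}=\psi G_1G_2$. Then $\|\psi_i^{\rm b}\|\le\varepsilon_i+2/n$, which gives (i). In $\psi_i^{\rm g}$ the seed $S_i$ is $(D-2\log n,0)$-hidden, and $g(\psi_i^{\rm g})$ exceeds the original $g(\psi)$ by a factor of at most $2^{\gamma r+o(n)}$. Since there are at most $2^{\gamma r+o(n)}$ rectangles, (ii) follows.

For (iii), work in $\psi_i^{\rm g}$. Announce $W_{i'}$, so that $S_{i'}$ becomes a variable of Bob. Lemma 4.3, for the runs with advice $i$ and $i'$, shows that $S_i'$ is $(D,1/n)$-hidden. Announce Alice's variable $(U_{i'},S_{i'}'')$ and apply Lemma 4.1 twice. Then undo the auxiliary announcements. We find that, given $(T_i,T_{i'},U_{i'})$, both $U_i$ and $V_i$ are $(r-o(n),O(1/n))$-hidden. This last partition does not depend on $\psi$, so the same holds in $\phi_i^{\rm g}$. On each of its rectangles, $z_{i'}$ is a sign that depends only on $y$. Lemma A.1(c) now gives (iii).

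For (iv), the same argument without $i'$ shows that $U_i$ and $V_i$ are hidden given $T_i$ alone. By Lemma A.1(b) we may, at total distance $O(1/n)$, replace each block $\chi$ of $\psi_i^{\rm g}$ by $G\chi G'$, where $\|P_uG\|_\infty$ and $\|G'Q_v\|_\infty$ are at most $2^{-r/2+o(n)}$. The matrix $((-1)^{u\cdot v})_{u,v}$ has norm $2^{r/2}$, so
$$\Big\|\sum_{u,v}(-1)^{u\cdot v}P_uG\chi G'Q_v\Big\|_\infty\le2^{r/2}\,2^{-r+o(n)}\|\chi\|_\infty .$$
Sum over the values of $T_i$ and use (ii). ∎

We can now prove the main result of this section.

**Proposition 5.3.** Let $\psi_n$ be unit matrices whose nonzero singular values differ by a factor of at most $2^{4n}$. Suppose that their left and right support projectors $\Pi,\Pi'$ satisfy
$$\|P_x\Pi\|_\infty^2,\ \|\Pi'Q_y\|_\infty^2\le2^{-\delta n+o(n)}\qquad\text{for all }x,y.$$
Then the law of $(\xi_1,\dots,\xi_L)$ in $\psi_n$ converges weakly, along the ultrafilter, to an element of $\mathcal G_L(q,t)$.

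*Proof.* We suppress the index $n$.

*Step 1: integration by parts.* For admissible $\psi$ put $B_a\psi=m^{-1/2}\sum_{i\in\mathcal I_a}z_i\psi_i^{\rm b}$. This is bounded by Lemma 5.2(i). For every function $F$,
$$\langle\phi,F\psi\rangle=\langle\phi_i^{\rm g},F\psi_i^{\rm g}\rangle+\langle\phi_i^{\rm b},F\psi\rangle+\langle\phi,F\psi_i^{\rm b}\rangle-\langle\phi_i^{\rm b},F\psi_i^{\rm b}\rangle. \tag{4}$$
Take $F=z_i/\sqrt m$ and sum over $i\in\mathcal I_a$. Parts (i) and (iii) of the lemma give
$$\langle\phi,\xi_a\psi\rangle=\langle B_a\phi,\psi\rangle+\langle\phi,B_a\psi\rangle+o(1). \tag{5}$$

It follows that every bounded $\chi$ with $g(\chi)\le2^{-0.6\delta n}$ satisfies
$$\|\xi_a\chi\|\le O(\|\chi\|)+n^{-1/2}. \tag{6}$$
This is trivial if $\|\chi\|\le1/n$ or $\|\xi_a\chi\|\le\|\chi\|$. Otherwise, apply (5) to the normalizations of $\xi_a\chi$ and $\chi$. Both are admissible because $g(\xi_a\chi)\le2^{3r}g(\chi)$.

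Next let $\xi_b^{(i)}$ be $\xi_b$ with the term $i$ omitted. Then $\xi_a\xi_b=\delta_{ab}+m^{-1/2}\sum_{i\in\mathcal I_a}z_i\xi_b^{(i)}$. Apply (4) to each summand. The good–good terms are negligible by (iii). If $g(\psi)\le2^{-0.65\delta n}$, then (6) applies to $\psi_i^{\rm b}$, so the bad–bad terms sum to $o(1)$. Restoring the omitted term in the mixed terms costs $O(m^{-1/2})$. Hence
$$\langle\xi_a\phi,\xi_b\psi\rangle=\delta_{ab}\langle\phi,\psi\rangle+\langle B_a\phi,\xi_b\psi\rangle+\langle\xi_b\phi,B_a\psi\rangle+o(1). \tag{7}$$

*Step 2: grading by singular values.* Let $\mathrm{bl}(\psi)$ be the largest of the norms $\|P_x\psi\|_\infty$ and $\|\psi Q_y\|_\infty$. A *packet of level $\kappa$* is a bounded sequence $\psi$, together with a scale $\sigma_\psi$, such that the nonzero singular values lie in $[2^{-\gamma r}\sigma_\psi,\sigma_\psi]$ and
$$\mathrm{bl}(\psi)\le2^{-\kappa n/2+o(n)}\sigma_\psi .$$
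A packet satisfies
$$\operatorname{rank}\psi=O(2^{2\gamma r}\sigma_\psi^{-2}),\qquad\|\psi\|_1=O(2^{\gamma r}\sigma_\psi^{-1}),\qquad g(\psi)\le\operatorname{rank}\psi\cdot\mathrm{bl}(\psi)^2 .$$
Thus Step 1 applies to packets of level $0.7\delta$. Packets of level $3/2$ vanish, because $\|\psi\|_\infty\le2^{n/2}\mathrm{bl}(\psi)$.

A *band* of a matrix is the part of its singular value decomposition that lies in a given interval. Passing to a band does not increase $\mathrm{bl}$. Each $\psi_n$ in the statement is a sum of boundedly many bands that are packets of level $\delta$.

Let $\psi$ be a packet of level $\kappa\ge0.8\delta$, and put $c_\pm=(1\pm10\gamma)c$. We have $\mathrm{bl}(\xi_a\psi)\le\sqrt m\,\mathrm{bl}(\psi)$ and $\operatorname{rank}(\xi_a\psi)\le2^{(1+3\gamma)r+o(n)}\sigma_\psi^{-2}$. So the singular values of $\xi_a\psi$ below $2^{-(1+4\gamma)r/2}\sigma_\psi$ have negligible total weight, and none exceeds $2^n\sigma_\psi$. Up to $o(1)$, therefore, $\xi_a\psi$ is a sum of boundedly many packets of level $\kappa-c_+$.

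Define $A_a\psi$ as the band of $\xi_a\psi$ above $2^{r/2-5\gamma r}\sigma_\psi$. It is a sum of boundedly many packets of level $\kappa+c_-$. We claim that
$$\langle\phi,B_a\psi\rangle=\langle\phi,A_a\psi\rangle+o(1)\quad\text{for all packets $\phi$ of level }0.7\delta. \tag{8}$$

For any two packets $\phi,\psi$ of level $0.7\delta$, parts (i), (ii) and (iv) of Lemma 5.2 give
$$|\langle\phi,B_a\psi\rangle|\le\frac1{\sqrt m}\sum_i|\langle z_i\phi_i^{\rm g},\psi_i^{\rm b}\rangle|+o(1)\le2^{-r/2+4\gamma r+o(n)}\frac{\sigma_\phi}{\sigma_\psi}+o(1). \tag{9}$$
Let the packet $\chi$ be a band of $\xi_a\psi$ with scale between $2^{-r/4}\sigma_\psi$ and $2^{r/2-5\gamma r}\sigma_\psi$. By (5) and (9), $\|\chi\|^2=\langle\chi,\xi_a\psi\rangle=o(1)$. Hence $\xi_a\psi=A_a\psi+\psi'+o(1)$ with $\|\psi'\|_\infty\le2^{-r/4}\sigma_\psi$. There are now two cases.

- If $\sigma_\phi\le\sigma_\psi$, both sides of (8) are $o(1)$. This follows from (9) and from $|\langle\phi,A_a\psi\rangle|\le\sigma_\phi\|A_a\psi\|_1$.
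- If $\sigma_\phi>\sigma_\psi$, then $\langle B_a\phi,\psi\rangle=o(1)$ by (9), and $|\langle\phi,\psi'\rangle|\le\|\phi\|_1\|\psi'\|_\infty=o(1)$. So (8) follows from (5).

*Step 3: commutation relations.* Let $\mathcal S_\kappa$ be the linear span, in the ultraproduct, of the packets of level $\kappa$. By (6) and Lemma A.2, the limit observable $\xi_a$ acts termwise on $\mathcal S_\kappa$ for $\kappa\ge0.8\delta$, and maps it into $\mathcal S_{\kappa-c_+}$. By (8), the identities (5) and (7) hold exactly in the limit for packets of level $0.8\delta$, with $A_a$ in place of $B_a$.

The first identity determines $\langle\phi,A_a\psi\rangle$ for all such packets $\phi$, as a linear function of the limit of $\psi$. So $A_a$ extends to a well-defined linear map $\mathcal S_\kappa\to\mathcal S_{\kappa+c_-}$. Comparing (7) with (5) for the pair $(\phi,\xi_b\psi)$ gives
$$[A_a,\xi_b]=\delta_{ab}\quad\text{on }\mathcal S_{0.85\delta}.$$
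By (5), the formal adjoint of $A_a$ is $\xi_a-A_a$. On $\mathcal S_{0.9\delta}$ we have $[\xi_a-A_a,\xi_b-A_b]=[A_a,A_b]$, so $[A_a,A_b]$ is skew-symmetric there. It is also nilpotent, since it raises the level. Hence it is zero.

*Step 4: the vacuum vectors.* Let $\psi\in\mathcal S_\delta$ now be the limit of the $\psi_n$. We have $A^\alpha\psi=0$ for $|\alpha|>q$, because $qc_->3/2$. Lemma A.3 gives $\psi=\sum_{|\alpha|\le q}\xi^\alpha v_\alpha$ with $A_av_\alpha=0$ for all $a$. Since $q(c_+-c_-)=0.04\delta$, the formula for $v_\alpha$ shows that $v_\alpha\in\mathcal S_{0.96\delta+|\alpha|c_+}$.

Let $\mathcal V_j$ be the span of the $v_\alpha$ with $|\alpha|\ge j$. Polynomials of degree at most $j+t$ map $\mathcal V_j$ into $\mathcal S_{0.9\delta}$. Within these degrees $A_aP(\xi)v=(\partial_aP)(\xi)v$, so (5) reads
$$\langle\xi_aPv,P'v'\rangle=\langle(\partial_aP)v,P'v'\rangle+\langle Pv,(\partial_aP')v'\rangle .$$
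This is the Gaussian integration by parts formula, and (2) follows by induction on the total degree. ∎

## 6 Building better oscillators

This section concerns only the classes $\mathcal G_L(q,t)$. Fix positive integers $q_0,t_0$, let $\omega$ be a large integer, and consider a measure in $\mathcal G_{L'}(q_0\omega^2,t_0\omega^2)$ with its data from Definition 5.1. We call the $\xi_i$ *modes*. The sign $\approx$ denotes an error $e^{-\Omega(\omega)}$ on unit vectors, uniformly in the measure and in $L'$.

We compare the given space with the *ideal* space $L^2(\text{Gaussian})\otimes\mathcal V_0$. There $\xi_i=a_i+a_i^*$ with the usual annihilation operators, and $\mathcal N_i=a_i^*a_i$ is the Hermite degree in mode $i$. On $L^2\otimes(\mathcal V_j\ominus\mathcal V_{j+1})$ define the *energy* as
$$\omega^{-2}\Big(\sum_i\mathcal N_i-j\Big),$$
and let $\mathcal K_\tau$ be the subspace of energy at most $\tau$. Then $\mathcal K_\tau=0$ for $\tau<-q_0$.

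By (2), the map $J(P\otimes v)=P(\xi)v$ is an isometry on $\mathcal K_{t_0}$. We extend it by zero. It intertwines the $\xi_i$ on $\mathcal K_{t_0-\omega^{-2}}$, and $\psi=J\psi^\circ$ for some $\psi^\circ\in\mathcal K_0$.

We call $e^{is\omega\xi_i}$ a *kick* of size $|s|$.

**Lemma 6.1.** Fix $\lambda>0$, let $\rho,\rho',s$ be bounded, and let $\Pi(\rho)$ project onto $\mathcal N\le\rho^2\omega^2$ in one ideal mode.

(a) $(1-\Pi(\rho+|s|+\lambda))\,e^{is\omega\xi}\,\Pi(\rho)\approx0$.

(b) $\Pi(\rho')\,e^{is\omega\xi}\,\Pi(\rho)\approx0$ if $|s|\ge\rho+\rho'+\lambda$.

(c) Let $e^{ih}$ be a product of boundedly many kicks of bounded size, and fix $\tau<t_0$. If $e^{i\theta h}\chi$ lies in $\mathcal K_\tau$ up to $\approx$ for all $\theta\in[0,1]$, then $e^{ih}J\chi\approx Je^{ih}\chi$.

*Proof.* Put $U=e^{is\omega\xi}$, so that $aU=U(a+is\omega)$. Then $\|a^\omega U\Pi(\rho)\|_\infty\le((\rho+|s|)\omega)^\omega$. On the complement of $\Pi(\rho+|s|+\lambda)$ we have $a^{*\omega}a^\omega\ge((\rho+|s|+\lambda)^2\omega^2-\omega)^\omega$. This proves (a).

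Iterating $aU-Ua=is\omega U$ gives $(is\omega)^\omega U=\sum_k\binom\omega ka^kU(-a)^{\omega-k}$. Between $\Pi(\rho')$ and $\Pi(\rho)$, the right-hand side has norm at most $(\sqrt{\rho'^2\omega^2+\omega}+\rho\omega)^\omega$. This proves (b).

For (c), let $\Pi$ project onto $\mathcal K_{t_0-\omega^{-2}}$. Then
$$\frac{d}{d\theta}\,e^{-i\theta h}J\Pi e^{i\theta h}\chi=-ie^{-i\theta h}J[h,\Pi]e^{i\theta h}\chi .$$
The commutator has norm $O(\omega^2)$ and vanishes on $\mathcal K_\tau$. Integrate over $\theta$. ∎

Applying (a) to each eigenspace of $\mathcal N_i$ gives the following rule, up to $\approx$. A kick of size $s$ on a mode with $\mathcal N_i\le\rho^2\omega^2$ raises the energy by at most
$$(\rho+s+\lambda)^2-\rho^2. \tag{10}$$

The next proposition is the central step. It turns the ratio $t_0/q_0$ into about $\frac32t_0/q_0$.

**Proposition 6.2.** Let $t_0\ge100\sqrt{q_0+t_0}$ and $t_1=\lfloor3t_0/2\rfloor$. For each $\omega$ take a measure in $\mathcal G_{L\omega}(q_0\omega^2,t_0\omega^2)$. Split its modes into sets $\mathcal I_1,\dots,\mathcal I_L$ of size $\omega$, and put
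$$f_i=\sqrt2\cos(\omega\xi_i),\qquad\zeta_a=\frac1{\sqrt\omega}\sum_{i\in\mathcal I_a}f_i .$$
As $\omega\to\infty$ along the ultrafilter, the law of $(\zeta_1,\dots,\zeta_L)$ converges weakly to an element of $\mathcal G_L(q_0,t_1)$.

*Proof.* Put $\lambda=1/(20(q_0+t_0))$. Let $\Pi_i$ be the projector $\Pi(\lambda)$ in mode $i$, and let $\bar\Pi_i=1-\Pi_i$. We call the mode *quiet* or *excited* accordingly. A set as a subscript denotes a product over its elements.

On $\mathcal K_{t_0}$ at most $(q_0+t_0)/\lambda^2=O(1)$ modes are excited. For any $\chi$ with $O(1)$ excited modes and fixed $s$, Cauchy–Schwarz gives
$$\sum_{|I|=s}\|\bar\Pi_I\chi\|^2=O(\|\chi\|^2),\qquad\omega^{-s/2}\sum_{|I|=s}\|\bar\Pi_I\chi\|=O(\|\chi\|). \tag{11}$$
By (10), one kick of size at most $2$ raises the energy on $\mathcal K_{t_0/2}$ by at most $9\sqrt{q_0+t_0}<t_0/2$. By Lemma 6.1(c), such a kick therefore commutes with $J$ on $\mathcal K_{t_0/2}$, up to $\approx$.

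*Step 1: the new annihilation operators.* On the ideal space define $A_a=\omega^{-1/2}\sum_{i\in\mathcal I_a}\Pi_if_i$. These operators commute. Lemma 6.1(b) gives $\Pi_if_i\Pi_i\approx0$ and $\Pi_if_i^2\Pi_i\approx\Pi_i$. Hence
$$\zeta_a-A_a-A_a^*\approx\frac1{\sqrt\omega}\sum_{i\in\mathcal I_a}\bar\Pi_if_i\bar\Pi_i,\qquad[A_a,A_b^*]\approx\frac{\delta_{ab}}\omega\sum_{i\in\mathcal I_a}\big(\Pi_i-\bar\Pi_if_i\Pi_if_i\bar\Pi_i\big).$$
On $\mathcal K_{t_0}$, the first expression is $O(\omega^{-1/2})$ and the second is $\delta_{ab}+O(1/\omega)$. By (11), $A_a$ is bounded there, and hence so is $A_a^*$.

By (10), $A_a^*$ raises the energy by at most $(1+2\lambda)^2\le1+5\lambda$. By Lemma 6.1(b), $A_a$ lowers it by at least $(1-2\lambda)^2-\lambda^2\ge1-4\lambda$. Both statements hold up to $\approx$.

In the limit, $A^\alpha\psi^\circ=0$ for $|\alpha|>q_0$. So Lemma A.3 applies to the operators $A_a+A_a^*$ and $A_a$. It yields vectors $v_\alpha$ that are annihilated by all $A_a$ and have energy at most $-|\alpha|+9\lambda q_0\le1-|\alpha|$. Since $J$ commutes with single kicks, Lemma A.2 shows that the law of $\zeta$ converges and that, in the limit,
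$$\psi=\sum_{|\alpha|\le q_0}\zeta^\alpha Jv_\alpha .$$

It remains to prove (2), with $t=t_1$, for the vectors $Jv_\alpha$. Fix a unit vector $w\in\mathbb R^L$. Put $y_i=w_af_i/\sqrt\omega$ for $i\in\mathcal I_a$, and $\eta=\sum_iy_i=w\cdot\zeta$. Let $\mathrm{He}_\ell$ be the monic Hermite polynomial. As $w$ varies, the polynomials $\mathrm{He}_\ell(w\cdot\zeta)$ with $1\le\ell\le\ell_0$ span all polynomials of degree at most $\ell_0$ with Gaussian mean zero.

By Lemma A.2 it therefore suffices to prove two statements, for $0\le j,j'\le q_0$ and bounded $\chi\in\mathcal K_{1-j}$, $\chi'\in\mathcal K_{1-j'}$. The first is
$$\|(1+|\eta|)^{j+t_1+1}J\chi\|=O(\|\chi\|). \tag{12}$$
The second is that, if $A_a\chi\to0$ and $A_a\chi'\to0$ for all $a$, then
$$\langle J\chi,\mathrm{He}_\ell(\eta)J\chi'\rangle\to0\qquad\text{for }1\le\ell\le j+j'+2t_1. \tag{13}$$

*Step 2: splitting the kicks.* For every set $S$ of modes with $1\le|S|\le j+j'+2(t_1+1)$, we claim that
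$$\langle J\Pi_S\chi,\ f_SJ\Pi_S\chi'\rangle\approx0. \tag{14}$$
Expand $f_S$ into products of kicks of size $1$. Let at most $j$ of the kicks act on the left vector and at most $j'$ on the right vector. Split each of the remaining kicks, of which there are at most $2(t_1+1)$, into two kicks of size $1/2$, one on each side.

All modes in $S$ are quiet. By (10), the energy of the left vector never exceeds
$$1-j+j(1+2\lambda)^2+2(t_1+1)\big(\tfrac12+2\lambda\big)^2\le3+\tfrac{t_1}2<t_0,$$
and likewise on the right. By Lemma 6.1(c), we may evaluate (14) in the ideal space. There it is negligible because $\Pi_if_i\Pi_i\approx0$.

*Step 3: removing the projectors.* Let $e_\ell=\sum_{|S|=\ell}y_S$, and let $e_\ell^{(I)}$ be the same sum without the modes in $I$. Put $p_2=\sum_iy_i^2\le2$. Since $|y_i|\le\sqrt{2/\omega}$, all higher power sums of the $y_i$ are $O(\omega^{-1/2})$. For bounded $\ell\ge1$ and $|I|$, Newton's identities give the pointwise bounds
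$$\begin{aligned}e_\ell&=\mathrm{He}_\ell(\eta)/\ell!+O\big((|p_2-1|+\omega^{-1/2})(1+|\eta|)^{\ell-1}\big),\\e_\ell^{(I)}&=e_\ell+O\big(\omega^{-1/2}(1+|\eta|)^{\ell-1}\big).\end{aligned} \tag{15}$$
Sum (14) over $|S|=\ell$, with $y_S$ in place of $f_S$, and expand $\Pi_S=\prod_{i\in S}(1-\bar\Pi_i)$ on both sides. This gives
$$\sum_{I,I'}(-1)^{|I|+|I'|}\big\langle J\bar\Pi_I\chi,\ y_{I\cup I'}\,e^{(I\cup I')}_{\ell-|I\cup I'|}\,J\bar\Pi_{I'}\chi'\big\rangle\approx0, \tag{16}$$
where the sum runs over $|I\cup I'|\le\ell$. Applying (11) first for fixed $I\cap I'$, and then to the sum over $I\cap I'$, we obtain
$$\sum_{|I\cap I'|=s}\omega^{-|I\cup I'|/2}\|\bar\Pi_I\chi\|\,\|\bar\Pi_{I'}\chi'\|=O(\omega^{-s/2}). \tag{17}$$

*Step 4: proof of (12).* Put $p=j+t_1+1$. Let $M$ be the supremum of $\|(1+|\eta|)^pJ\chi\|$ over unit vectors $\chi\in\mathcal K_{1-j}$. It is finite for each $\omega$. Use (16) with $\chi'=\chi$ and $\ell=2p$.

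The term $I=I'=\emptyset$ contains $\eta^{2p}/(2p)!$. By (15), everything else has degree at most $2p-1$ in $|\eta|$. The projectors preserve $\mathcal K_{1-j}$. So Hölder's inequality and (17) give $M^2=O(1+M^{2-1/p})$, and therefore $M=O(1)$.

*Step 5: proof of (13).* By (12), (15) and (17), the pairs with $I\cap I'\ne\emptyset$ are negligible in (16), and we may replace $e^{(I\cup I')}$ by $e$. With $B_s\chi=\sum_{|I|=s}y_IJ\bar\Pi_I\chi$, we obtain
$$\sum_{s+s'\le\ell}(-1)^{s+s'}\langle B_s\chi,\ e_{\ell-s-s'}B_{s'}\chi'\rangle\to0. \tag{18}$$

We show that $B_s\chi\to0$ for $s\ge1$. The ideal vector
$$\chi^*=\sum_iy_i\bar\Pi_i\chi=\sum_aw_aA_a\chi+O(\omega^{-1/2})$$
tends to zero and has $O(1)$ excited modes. Moving a single kick through $J$ gives
$$sB_s\chi\approx\sum_{|I|=s-1}y_I\,J\bar\Pi_I\Big(\chi^*-\sum_{i\in I}y_i\bar\Pi_i\chi\Big).$$
By (11), this has norm $O(\|\chi^*\|+\omega^{-1/2})$.

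On the other hand, (11) and (12) show that $(1+|\eta|)^{j+t_1+1}B_s\chi$ is bounded. By Hölder's inequality, $(1+|\eta|)^{j+t_1}B_s\chi\to0$. The same holds for $\chi'$. So only the term $s=s'=0$ remains in (18), and $\langle J\chi,e_\ell J\chi'\rangle\to0$.

Finally, $p_2-1$ is an average of the functions $\cos(2\omega\xi_i)$ with weights at most $1/\omega$. For $i\ne i'$, Lemma 6.1(b) gives
$$|\langle\chi,\cos(2\omega\xi_i)\cos(2\omega\xi_{i'})\chi\rangle|\le O(\|\bar\Pi_i\chi\|)+e^{-\Omega(\omega)}.$$
By (11), $(p_2-1)\chi\to0$ in the ideal space. Since $J$ commutes with single kicks, also $(p_2-1)J\chi\to0$. As $p_2$ is bounded, (12) and Hölder's inequality make the error term in (15) negligible. This proves (13). ∎

Iterating the proposition, we can handle an arbitrarily small ratio $t/q$.

**Theorem 6.3.** Let $\rho,\varepsilon>0$ and let $H$ be a positive integer. There are $L,q,t$ with $1\le t\le\rho q$ and a function $\Phi:\mathbb R^L\to\mathbb R$, composed of finitely many cosines and linear maps with algebraic coefficients, such that
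$$\Big|\int e^{ih\Phi}\,d\mu\Big|\le\varepsilon\qquad\text{for all }\mu\in\mathcal G_L(q,t)\text{ and }h=1,\dots,H .$$

*Proof.* Fix $H$. Call $\rho$ *good* if, for every $\varepsilon$, the conclusion holds for arbitrarily large $q$ with $t=\lfloor\rho q\rfloor$.

The ratio $\rho=(3H+2)^2$ is good. Indeed, take $q=\omega^2$, $L=1$ and $\Phi=3\omega\xi$. The vector $\psi^\circ$ lies in the range of $\Pi(1)$. Lemma 6.1 with $\lambda=1/2$ gives
$$\langle\psi,e^{3ih\omega\xi}\psi\rangle\approx\langle\psi^\circ,e^{3ih\omega\xi}\psi^\circ\rangle\approx0 .$$

Now suppose that $\rho$ is good. We show that $0.7\rho$ is good. Choose $L$, $\Phi$ and $q_0$ for the ratio $\rho$ and error $\varepsilon/2$. Take $q_0$ so large that $t_0=\lfloor0.7\rho q_0\rfloor$ satisfies the hypothesis of Proposition 6.2 and $t_1\ge\rho q_0$. For all large $\omega$, the function $\Phi(\zeta_1,\dots,\zeta_L)$ has error at most $\varepsilon$ on $\mathcal G_{L\omega}(q_0\omega^2,t_0\omega^2)$. Otherwise, a sequence of counterexamples would have a weak limit in $\mathcal G_L(q_0,t_1)$ on which $\Phi$ has error at least $\varepsilon$.

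Hence arbitrarily small ratios are good. ∎

## 7 Extracting a few bits

We now combine the two preceding sections.

**Theorem 7.1.** Let $\delta,\varepsilon\in(0,1)$ and $N\in\mathbb N$ be constants. There is a polynomial-time function $\mathrm{Ind}(x,y)\in[N]$ such that
$$\big|\langle\psi,\ (\mathbf 1[\mathrm{Ind}=i]-1/N)\,\psi\rangle\big|\le\varepsilon$$
for all $i$ and all $\psi$ with $\|\psi\|\le1$ and $g(\psi)\le2^{-\delta n}$.

*Proof.* Take $L,q,t,\Phi$ from Theorem 6.3 with $\rho=\delta/200$, a large $H$ and a small error $\varepsilon'$. Let $\xi(x,y)$ be as in (3). Compute $\Phi(\xi(x,y))$ to precision $1/n$. Let $\mathrm{Ind}$ say which of $N$ equal arcs contains the result modulo $2\pi$.

By the Erdős–Turán inequality, a measure $\nu$ on the circle of mass at most $1$ differs from the uniform measure of the same mass, on every arc, by $O(1/H+\sum_{h\le H}|\hat\nu(h)|/h)$. So it suffices to show, for $F=e^{ih\Phi(\xi)}$ with $1\le h\le H$, that
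$$\mathcal B(\psi):=\langle\psi,F\psi\rangle$$
has modulus at most $3\varepsilon'+o(1)$.

Apply Lemma A.1(b) with $\eta=1/n$ to $X$ and to $Y$. Replace each operator $G$ by its spectral projector onto $[1/2,1]$, and multiply $\psi$ by these two projectors. This moves $\psi$ by $O(1/n)$. Afterwards its supports satisfy the hypothesis of Proposition 5.3.

For $j\in\mathbb Z$ let $\psi_j$ be the band of $\psi$ in $(2^{-2n(j+1)},2^{-2nj}]$. For $j\ge j'+2$,
$$|\langle\psi_j,F\psi_{j'}\rangle|\le\|\psi_j\|_\infty\cdot2^n\|\psi_{j'}\|_1\le2^{n-2n(j-j'-1)}\|\psi_{j'}\|^2,$$
and the same holds with $\bar F$ in place of $F$. These terms sum to $o(1)$. Hence
$$\mathcal B(\psi)=\sum_j\big(\mathcal B(\psi_j+\psi_{j+1})-\mathcal B(\psi_j)\big)+o(1).$$
After normalization, every nonzero matrix $\chi$ on the right satisfies the hypotheses of Proposition 5.3. Together with Theorem 6.3, this gives $|\mathcal B(\chi)|\le(\varepsilon'+o(1))\|\chi\|^2$. The bound is uniform, since the proposition applies to every sequence and every free ultrafilter. Summing over $j$ completes the proof. ∎

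## 8 Extracting almost all of the entropy

A constant number of random bits is enough to select a good seed from Proposition 4.5.

*Proof of Theorem 3.2.* Put $\ell=\lfloor k-\delta n\rfloor$. Take $K$ from Proposition 4.5 with $\kappa=\delta/2$ and $\beta=\delta/4$. Choose a constant $N$ with $4\sqrt{K/N}\le\varepsilon/4$, and let $W_i$ and $S_i$, for $i\in[N]$, be the corresponding functions. Take $\mathrm{Ind}$ from Theorem 7.1 with entropy rate $\delta/2$ and error $\varepsilon/(4N)$. Define
$$Z_i=\mathrm{Tre}(X,S_i)\in\{0,1\}^\ell,\qquad\mathrm{Ext}(X,Y)=Z_{\mathrm{Ind}(X,Y)} .$$

Let $\psi$ and $\Lambda_z$ be as in Remark 3.4. If $\|\psi\|^2\le\varepsilon$, there is nothing to prove. Otherwise we normalize $\psi$, which costs $O(1)$ bits of entropy.

Fix $i$ and announce $W_i$, $S_i$ and $Z_i$. Place the blocks $\psi_R\Lambda_{Z_i}^{1/2}$ along the diagonal of a new matrix. It has norm at most $1$. It also has $g\le2^{-\delta n/2}$, since Alice announced at most $\ell+\delta n/4$ bits and Bob announced $D$ bits. The same holds with $\bar\Lambda$ in place of $\Lambda_{Z_i}$. By Theorem 7.1, we may replace $\mathbf 1[\mathrm{Ind}=i]$ by $1/N$ in both matrices. Hence the advantage (1) satisfies
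$$\mathrm{adv}(Z_{\mathrm{Ind}})\le\frac1N\sum_i\mathrm{adv}(Z_i)+\frac\varepsilon2 .$$

By Proposition 4.5 and Lemma 4.1, $Z_i$ is $(\ell,\varepsilon_i')$-hidden after suitable announcements, where $\varepsilon_i'=\varepsilon_i+2n^{-2}$. Let $\psi'$ witness this. Then $\|\psi'\|\le1$, and Bob's states in $\psi'$ are dominated by $2^{-\ell}\sigma$ with $\operatorname{tr}\sigma=1$. The advantage in $\psi'$ is therefore at most $1-\|\psi'\|^2\le2\varepsilon_i'$, and $\mathrm{adv}(Z_i)\le4\varepsilon_i'$. By Cauchy–Schwarz,
$$\mathrm{adv}(Z_{\mathrm{Ind}})\le4\sqrt{K/N}+8n^{-2}+\varepsilon/2\le\varepsilon .$$
All components run in polynomial time. ∎

**Remark 8.1** (Tightness). An extractor that is strong in $Y$ and has error below $1/2$ cannot output more than $k+O(1)$ bits, even for independent classical sources. So the output length is optimal up to the term $\delta n$.

## 9 Relation to prior work

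### 9.1 Entangled sources

Two-source extraction against quantum side information was studied for product and bounded entangled side information in [KK], for the general entangled adversary in [CLW], and for Markov chains in [AFPS]. In each of these models the strings are independent, or independent given the side information.

This fails in the two-process model [SFR] and in the closely related model of [ABJO]. To our knowledge, the published constructions in these two models all require $k_1+k_2>n$. Lemma A.1(c) is a bilinear form of their inner product bound. Alternating extraction in this setting was analysed by Boddu, Jain and Kapshikar [BJK], and Lemma 4.1 is a variant of their basic step.

### 9.2 Classical constructions

Section 4 adapts classical ideas. Alternating extraction is due to Dziembowski and Pietrzak [DP], and correlation breakers to Cohen [Coh] and to Chattopadhyay, Goyal and Li [CGL]. Shrinking a table of rows with a sequence of fresh blocks goes back to Rao [Rao] and to Barak, Rao, Shaltiel and Wigderson [BRSW].

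The reduction to many locally independent bits, of which few are bad, is the approach of Chattopadhyay and Zuckerman [CZ]. Extraction from such bits by majority is due to Viola [Vio]. Propositions 5.3 and 6.2 replace this last step, which entanglement breaks. For independent classical sources of any constant entropy rate, Li [Li] recently obtained explicit extractors with exponentially small error.

## 10 Application: randomness amplification with quantum sources

In the protocol sketched in [SFR, Section 8], a Bell test produces a string $X$. A quantum Santha–Vazirani (SV) source with bias $\mu$ then produces a string $Y$. Such a source is a sequence of instruments acting on a quantum memory $R$. For every input state, each instrument outputs a bit with min-entropy at least $-\log(\frac12+\mu)$ given the reference system. The condition $k_1+k_2>n$ imposes a maximal bias on this protocol. Theorem 3.2 removes that restriction.

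**Corollary 10.1.** Fix $h,\varepsilon\in(0,1)$, $\mu<1/2$ and $0<\delta\le\min\{h,-\log(\frac12+\mu)\}$, and let $n$ be sufficiently large. Let $\rho_{XRE}$ be a state with $X\in\{0,1\}^n$ classical and $H^{\varepsilon_s}_{\min}(X|RE)\ge hn$. Let $Y$ consist of $n$ bits from a quantum SV source with bias $\mu$ and initial memory $R$. Then $\mathrm{Ext}(X,Y)$ has $\lfloor(h-\delta)n\rfloor$ bits and is $(\varepsilon+2\varepsilon_s)$-close to uniform given $Y$, $E$ and the final memory.

*Proof.* Replace $\rho$ by an $\varepsilon_s$-close state that is classical on $X$ and has $H_{\min}(X|RE)\ge hn$. This changes the distance from uniform by at most $2\varepsilon_s$. For every input, $Y$ has min-entropy at least $-n\log(\frac12+\mu)$ given a purifying system [SFR, Lemma 8.4]. By [SFR, Lemma B.1], a strong two-process extractor applies under these two conditions. Use Theorem 3.2 with $k=hn$. ∎

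The corollary concerns the extraction step only. The bound on the entropy of $X$ must come from the analysis of the Bell test, as in [KA, SFR].

## 11 Conclusions and outlook

Causal independence of two processes is enough to produce randomness of any constant error from any positive entropy rate, however entangled the input is. The threshold $k_1+k_2>n$ is thus a limitation of the inner product and not of the model. Several questions remain.

1. Our argument uses compactness and gives no useful bound on $n_0$. Does entropy $n^{1-\Omega(1)}$, or even polylogarithmic entropy, suffice?
2. Our error is an arbitrarily small constant, or tends to zero slowly. Can it be made exponentially small at every constant entropy rate, as in the classical case?
3. The construction is far from practical. Is there a simple algebraic two-process extractor for small entropy rates?

## A Technical lemmas

The first lemma also holds with the roles of Alice and Bob exchanged.

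**Lemma A.1.** Let $U$ be a variable of Alice.

(a) Suppose that $\psi_R^*P_u\psi_R\le2^{-h}\sigma_R+\Delta_{R,u}$ for positive operators with $\sum_R\operatorname{tr}\sigma_R\le1$. Then $U$ is $(h,\varepsilon)$-hidden, where $\varepsilon^2=\sum_{R,u}\operatorname{tr}\Delta_{R,u}$.

(b) If $U$ is $(h,\varepsilon)$-hidden and $\eta>0$, then Alice has an operator $0\le G\le1$ on each rectangle with $\|P_uG\|_\infty^2\le2^{-h}/\eta^2$ and $\|\psi-G\psi\|\le\varepsilon+\eta$.

(c) If $U$ and a variable $V$ of Bob both have $r$ bits, then $|\langle\phi,(-1)^{U\cdot V}\psi\rangle|^2\le2^rg_U(\phi)g_V(\psi)$.

*Proof.* We omit the index $R$.

(a) By the Douglas factorization lemma, $P_u\psi=2^{-h/2}C_u\sigma^{1/2}+C_u'\Delta_u^{1/2}$ with contractions $C_u,C_u'$ whose ranges lie in that of $P_u$. Take $\psi'=2^{-h/2}\sum_uC_u\sigma^{1/2}$.

(b) Let $\|\psi-\psi'\|\le\varepsilon$ and $\psi'^*P_u\psi'\le2^{-h}\sigma$, where $\sigma$ has total trace at most $1$. Put $\rho=\psi'^*\psi'$ and $G=\psi'(\rho+\eta^2\sigma)^{-1}\psi'^*$, with the inverse taken on the support. Then $0\le G\le1$ and $\|P_uG\|_\infty^2\le\|P_uGP_u\|_\infty\le2^{-h}/\eta^2$. Moreover,
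$$\|(1-G)\psi'\|^2\le\operatorname{tr}\big(\rho-\rho(\rho+\eta^2\sigma)^{-1}\rho\big)\le\eta^2\operatorname{tr}\sigma .$$
Since $1-G$ is a contraction, the claim follows.

(c) Let $\sigma$ and $\tau$ attain $g_U(\phi)$ and $g_V(\psi)$. Write $P_u\phi=C_u\sigma^{1/2}$ and $\psi Q_v=\tau^{1/2}C_v'$, where $C_uC_u^*\le P_u$ and $C_v'^*C_v'\le Q_v$. The inner product equals
$$\sum_{u,v}(-1)^{u\cdot v}\langle\tau^{1/2}C_u,\ C_v'\sigma^{1/2}\rangle .$$
The sign matrix has norm $2^{r/2}$, and the squared norms of the two families sum to at most $\operatorname{tr}\tau$ and $\operatorname{tr}\sigma$. This proves the claim on one rectangle. Sum over the rectangles using Cauchy–Schwarz. ∎

For the next lemma, let $\xi^{(n)}$ be $L$-tuples of commuting bounded self-adjoint operators, with no uniform bound on their norms. Write $[\chi_n]$ for the limit of a bounded sequence. The rule $f\mapsto[f(\xi^{(n)})]$ represents $C_0(\mathbb R^L)$ on the ultraproduct. On the essential subspace $\mathcal H_0$ of this representation, it is the functional calculus of commuting self-adjoint operators $\xi_a$, the *limit observables*.

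**Lemma A.2.** Suppose that $\chi_n$ and all $\xi_a^{(n)}\chi_n$ are bounded, and put $\chi=[\chi_n]$. Then $\chi\in\mathcal H_0$, and the spectral measures of the $\chi_n$ converge weakly to that of $\chi$. If also $[\xi_a^{(n)}\chi_n]\in\mathcal H_0$, then this vector equals $\xi_a\chi$. In particular, if $(1+|\xi^{(n)}|)^{p+1}\chi_n$ is bounded, then $P(\xi)\chi=[P(\xi^{(n)})\chi_n]$ whenever $\deg P\le p$.

*Proof.* By Chebyshev's inequality the spectral measures are tight, which gives the first statement. For compactly supported $f$ we have $f(\xi)[\xi_a^{(n)}\chi_n]=\xi_af(\xi)\chi$. Let $f$ increase to $1$ and use that $\xi_a$ is closed. The last statement follows by iteration. ∎

The last lemma is the algebraic form of the Fock decomposition.

**Lemma A.3.** Let $\xi_a$ and $A_a$ be linear maps that satisfy $[\xi_a,\xi_b]=[A_a,A_b]=0$ and $[A_a,\xi_b]=\delta_{ab}$ on all vectors $\xi^\beta A^\alpha\psi$ with $|\beta|\le|\alpha|$. Suppose that $A^\alpha\psi=0$ for $|\alpha|>q$. Then
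$$v_\alpha=\sum_\beta\frac{(-\xi)^\beta A^{\alpha+\beta}\psi}{\alpha!\,\beta!}$$
satisfies $A_av_\alpha=0$ for all $a$, and $\psi=\sum_{|\alpha|\le q}\xi^\alpha v_\alpha$.

*Proof.* Commuting $A_a$ past $(-\xi)^\beta$ makes the sum for $A_av_\alpha$ telescope to zero. By the binomial theorem, the coefficient of $\xi^\nu A^\nu\psi$ in $\sum_\alpha\xi^\alpha v_\alpha$ vanishes unless $\nu=0$. ∎
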